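\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Monotone Monte Carlo for every input distribution]{The cost of estimating exceedance probabilities under monotonicity constraints, up to logarithms, for every input distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

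\begin{abstract}
The probability $p=P(g(\mathbf X)\le 0)$ is to be estimated from sequential calls to a code $g$ that is only known to be monotonic. The law of $\mathbf X$ and the partial order are known, but arbitrary. Let $N(\eps)$ be the least number of calls that ensures an absolute root mean square error $\eps\le 1/3$ for every such code. Let $\kappa(\eps)$ be the largest number $m$ of disjoint regions, each of probability at least $3\eps/\sqrt m$, that can be switched independently between failure and safety without breaking monotonicity. We prove that $\kappa(\eps)/2<N(\eps)\le C\kappa(\eps)\log^2(1/\eps)$ with an absolute constant $C$. We also characterize, with no logarithmic loss, when a worst-case error $O(n^{-1/2-\alpha})$, $\alpha>0$, is achievable with $n$ calls. These general upper bounds are existence results. For the coordinatewise order on $\R^d$ an explicit method is available. Whatever the input law, Bousquet's uniform sampling of the non-dominated set is minimax optimal up to a factor $Cd^2\log^2(1/\eps)$ in the number of calls, and it attains every achievable rate $n^{-1/2-\alpha}$. The dependence on $d$ cannot be dropped.

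\smallskip
\noindent\textsc{Résumé.} Pour une loi d'entrée et un ordre partiel connus mais quelconques, on détermine à un facteur $C\log^2(1/\eps)$ près le nombre d'appels à un code monotone nécessaire pour estimer une probabilité de dépassement avec une erreur absolue $\eps$, en moyenne quadratique et dans le pire cas. Sur $\R^d$ muni de l'ordre usuel, le tirage uniforme dans l'espace non dominé est minimax à un facteur $Cd^2\log^2(1/\eps)$ près.
\end{abstract}

\maketitle

\section{Introduction}

A reliability study often comes down to one number,
\[
p=P(g(\mathbf X)\le 0),
\]
where $\mathbf X$ is a random input with known law $P$ and $g$ is an expensive deterministic code. Plain Monte Carlo (MC) needs $p(1-p)/\eps^2$ calls to reach a standard deviation $\eps$. When $g$ is increasing, a call also settles the sign of $g$ at other points: everything below a failure fails, and everything above a safe point is safe. One would like to know how many calls this saves.

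\citet{ROC09} used this observation to enclose $p$ between deterministic bounds. \citet{BOU12} drew each new point uniformly in the region where the sign is still unknown and studied the resulting maximum likelihood estimator. He proposed its inverse Fisher information $J_n^{-1}$ as a reference variance for monotonic problems. His article closes by asking what less naive designs and unbiased estimators could gain, and how to treat partial monotonicity. Its inputs are independent, or can be made so by a transform that preserves monotonicity. Later work in this setting is reviewed by \citet{BOU24}.

Optimal rates are known for particular spaces. Bounded monotone functions on $[0,1]^d$ can be integrated against Lebesgue measure with randomized error $n^{-1/2-1/d}$, and no better \citep{NOV92,PAP93}. \citet{GAI23} allow an arbitrary measure on an interval. Under Lipschitz conditions in place of monotonicity, failure probabilities are treated by \citet{BER22} and integrals against general measures by \citet{DER06}. For general finite orders, the task that has been studied is to identify the failure set. Its cost is governed by the logarithm of the number of lower sets \citep{LS85}, and \citet{TAO25} bounds the cost of uniform sampling in terms of the width. To our knowledge, the cost of estimating $p$ had not been determined for general dependent inputs or for general orders.

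This article determines that cost up to a factor $\log^2(1/\eps)$, for absolute error and in the worst case over codes. The lower bound is the classical one of \citet{BAK59}: if $m$ regions can be declared safe or failing independently, about $m$ calls are needed to resolve them. The new statement is that, up to this factor, there is no other obstruction, for any order and any input law. The constants do not involve the dimension, which may be infinite, and nothing is assumed about the limit state surface.

On $\R^d$ we also answer the question about designs, in the same worst-case sense. For every input law, no design improves on uniform sampling by more than a factor $Cd^2\log^2(1/\eps)$ in the number of calls. Up to that factor, $J_n^{-1}$ is therefore the reference variance it was meant to be. When $d$ is unrestricted, uniform sampling can need exponentially more calls than the best method.

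Section 2 sets up the problem and gives the lower bound. Section 3 contains the general theorems and the sampling scheme behind them. Section 4 deals with uniform sampling on $\R^d$, and Section 5 with examples. Limits of the results are discussed in Section 6. Proofs are gathered in the Appendix.

\section{Material}

\subsection{Assumptions and definitions}

Let $(\U,\mathcal A,P)$ be any probability space. The unknown is the failure set $A=\{g\le 0\}$, and $p=P(A)$.

\begin{assumption}
The set $A$ belongs to a known class $\LL\subset\mathcal A$ that contains $\emptyset$ and $\U$ and is closed under finite unions and intersections.
\end{assumption}

The main case is that of an increasing code on a space with a partial order $\preceq$. Then $\LL$ is the class of measurable \emph{lower sets}, those for which $x\preceq y\in A$ implies $x\in A$.

\begin{assumption}
The law $P$ is known. A call at a point $x\in\U$ returns the \emph{signature} $\1_A(x)$, and only calls are counted.
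\end{assumption}

Observing the value $g(x)$ would not help in the worst case, since a monotonic code may take only the values $\pm1$.

A \emph{method} with $n$ calls chooses $x_1,\dots,x_n$ in turn and then returns an estimate $\hat p$. Each choice is a measurable function of a random seed and of the signatures $\xi_j=\1_A(x_j)$ already observed. Probabilities and expectations over such auxiliary randomness are written $\Pr$ and $\E$. Put
\[
e_n=\inf_{\text{methods}}\ \sup_{A\in\LL}\big(\E[(\hat p-P(A))^2]\big)^{1/2},
\qquad N(\eps)=\min\{n:\ e_n\le\eps\}.
\]
Throughout, $0<\eps\le1/3$ and $\alpha>0$. The letter $C$ denotes absolute constants, and $c_\alpha,C_\alpha$ denote positive constants that depend only on $\alpha$. Their values may change from line to line.

\begin{definition}
Disjoint measurable sets $B_1,\dots,B_m$ form a \emph{free family} if there is a set $A_0\in\LL$, the \emph{base}, that is disjoint from them and satisfies $A_0\cup B_i\in\LL$ for every $i$.
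\end{definition}

All the sets $A_0\cup\bigcup_{i\in I}B_i$ then belong to $\LL$. Subfamilies of a free family are free, and so are the families obtained by merging some of its sets.

\begin{definition}
Let $\kappa(\eps)$ be the largest $m$ for which there is a free family of $m$ sets, each of probability at least $3\eps/\sqrt m$. Let $\beta(m)$ be the supremum of $\min_iP(B_i)$ over free families of $m$ sets. Put
\[
M_\alpha=\sup_{m\ge1}m^{1+\alpha}\beta(m),\qquad
\psi(a)=\sup\sum_i\min\{P(B_i),a\}\quad(a>0),
\]
where the last supremum is over all free families.
\end{definition}

The single set $\U$ is a free family, so $1\le\kappa(\eps)\le1/(9\eps^2)$ and $M_\alpha\ge1$. The results are stated with $\kappa$ and $M_\alpha$, and the proofs work with $\psi$.

\subsection{Basic properties}

\begin{lemma}\label{basic}\
\begin{enumerate}
\item[(a)] For any $H_1,\dots,H_m\in\LL$, the \emph{private parts} $H_i\setminus\bigcup_{j\ne i}H_j$ form a free family.
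\item[(b)] The class of complements of the sets of $\LL$ satisfies Assumption 1 and has the same free families as $\LL$.
\item[(c)] The function $\psi$ is nondecreasing, $\psi(a)/a$ is nonincreasing, and $\psi(a)\ge a$ for $a\le1$.
\item[(d)] If $m=\kappa(\eps)+1$ and $a=3\eps/\sqrt m$, then $\eps^2\le a\le1$ and $\psi(a)\le2ma$.
\item[(e)] $\displaystyle\Psi(a):=\sum_{i\ge0}\psi(2^{-i}a)\le C_\alpha M_\alpha^{1/(1+\alpha)}a^{\alpha/(1+\alpha)}$.
\end{enumerate}
\end{lemma}

\begin{remark}
For lower sets, the members of a free family are \emph{mutually incomparable}: no point of one lies below a point of another. Conversely, by (a), mutually incomparable sets whose lower closures are measurable are contained in the members of a free family. This covers finite spaces and compact subsets of $\R^d$.
\end{remark}

The next lemma is Bakhvalov's bound; see also \citet[Section 2.2]{NOV88}.

\begin{lemma}\label{lower}
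For $m>n\ge0$, one has $e_n^2\ge(m-n)\beta(m)^2/4$.
\end{lemma}

\section{The optimal acceleration}

\begin{theorem}\label{main}
Under Assumptions 1 and 2, for $0<\eps\le1/3$ and $\kappa=\kappa(\eps)$,
\[
\frac\kappa2\ <\ N(\eps)\ \le\ C\kappa\Big(\log\frac1\eps+\log^2(2\kappa)\Big).
\]
In particular $N(\eps)\le C\kappa\log^2(1/\eps)$. The upper bound is attained by a method that is unbiased for every measurable set $A$, whether or not $A\in\LL$.
\end{theorem}

For power rates the logarithms disappear.

\begin{theorem}\label{power}
Under Assumptions 1 and 2, for every $\alpha>0$,
\[
2^{-2-\alpha}M_\alpha\ \le\ \sup_{n\ge0}\,(n+1)^{1/2+\alpha}e_n\ \le\ C_\alpha M_\alpha .
\]
Hence $e_n=O(n^{-1/2-\alpha})$ if and only if $\beta(m)=O(m^{-1-\alpha})$.
\end{theorem}

Together with Lemma \ref{lower}, this gives $e_n\asymp n^{-1/2-\alpha}$ whenever $\beta(m)\asymp m^{-1-\alpha}$.

\subsection{Sampling in proportion to uncertainty}

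The deterministic bounds are not enough to prove Theorem \ref{main}. They can stay close to $0$ and $1$ long after $p$ has become easy to estimate (Proposition \ref{separation}). We replace the non-dominated set by a Bayesian counterpart.

Let $Z$ be a random element of $\LL$ taking finitely many values. For its current law, prior or posterior, put
\[
q(x)=\Pr(x\in Z),\qquad \sigma(x)=\sqrt{q(x)(1-q(x))},\qquad W=\int\sigma\,dP\le\frac12 .
\]
The quantity $W$ appears among the stepwise uncertainty reduction criteria of \citet{BEC12}. Given a threshold $u>0$, the \emph{exploration} repeats the following step.

\medskip\hrule\smallskip
\begin{enumerate}
\item If $W\le u$, do nothing.
\item Otherwise draw $x$ with density $\sigma/W$ with respect to $P$, call the code at $x$, and condition the law of $Z$ on the signature.
\end{enumerate}
\smallskip\hrule\medskip

Write $W'$ for the value of $W$ after one call, and $W_n$ for its value after $n$ steps. In the next three propositions, expectations of these quantities are taken with $A=Z$. The first two propositions say that, for any prior, uncertainty falls quickly unless a large free family exists.

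\begin{proposition}\label{contract}
Suppose that $\psi(a)\le ka$ for some $a>0$ and some integer $k\ge1$, and let $r=\lceil4\log(64k)\rceil$. If $W>192\,rka$, then
\[
\E[W']\le\Big(1-\frac1{2^{13}k}\Big)W .
\]
\end{proposition}

\begin{proposition}\label{drift}
If $M_\alpha<\infty$ and $W>0$, then
\[
\E[W'^2]\le W^2-c_\alpha M_\alpha^{-1/\alpha}W^{2+1/\alpha}.
\]
\end{proposition}

The idea of Proposition \ref{contract} is as follows. If calls are uninformative, most pairs of uncertain points are weakly dependent. Intersecting $r$ independent copies of $Z$ then gives sets of $\LL$ that seldom contain both points of such a pair. The private parts of many such sets form a large free family. The construction is in the spirit of the random monotone formulas of \citet{TAL96}, with copies of $Z$ in the role of the coordinates.

\subsection{Removing the prior}

Once $W$ is small, $q$ is a good control variate and $\sigma$ gives a good importance density. A minimax argument then yields one method that works for all failure sets at once.

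\begin{proposition}\label{transfer}
Let $n,n'\ge1$ and $u>0$. Suppose that $\E[W_n^2]\le2u^2$ for every finitely supported prior on $\LL$. Then some method with $n+n'$ calls is unbiased for every measurable $A$ and has variance at most $4u^2/n'$ for every $A\in\LL$.
\end{proposition}

\section{Uniformly sampled designs}

In this section $\U=\R^d$ with the coordinatewise order, $\LL$ is the class of Borel lower sets, and $P$ is any Borel law. It may be singular or have atoms. Write $\dn x=\{y:y\preceq x\}$ and $\up x=\{y:y\succeq x\}$.

After $n$ calls, let $\U_n^-$ be the union of the sets $\dn x_j$ with $\xi_j=1$, and let $\U_n^+$ be the union of the sets $\up x_j$ with $\xi_j=0$. The rest of the space is the non-dominated set $\U_n$. Then
\[
p_n^-:=P(\U_n^-)\ \le\ p\ \le\ p_n^+:=1-P(\U_n^+),\qquad \Delta_n:=p_n^+-p_n^-=P(\U_n).
\]
The \emph{uniform design} of \citet{BOU12} draws $x_{n+1}$ from $P(\cdot\mid\U_n)$. If $\Delta_n=0$, then $p$ is known and the bounds stay fixed. Let $\FF_n$ be the history of the first $n$ calls.

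As observed in that article, $p_j=p_{j-1}^-+\Delta_{j-1}\xi_j$ has conditional mean $p$ and conditional variance $v_j=(p-p_{j-1}^-)(p_{j-1}^+-p)$ given $\FF_{j-1}$. We consider a plain average of these local estimates, together with Bousquet's Fisher information:
\[
\tilde p_{2n}=\frac1n\sum_{j=n+1}^{2n}p_j,\qquad J_n=\sum_{j=1}^n\E[1/v_j],
\]
with $1/0=\infty$. The estimator $\tilde p_{2n}$ is unbiased and needs no tuning. For $j>n$ one has $v_j\le\Delta_n^2/4$. Orthogonality of martingale increments and Jensen's inequality then give
\begin{equation}\label{vw}
\max\big\{\Var[\tilde p_{2n}],\ J_{2n}^{-1}\big\}\le\frac{\E[\Delta_n^2]}{4n}.
\end{equation}
Let $N_{\rm unif}(\eps)$ be the least $2n$ with $\sup_A\Var[\tilde p_{2n}]\le\eps^2$. Let $N_J(\eps)$ be the least $n$ with $\sup_AJ_n^{-1}\le\eps^2$.

\begin{theorem}\label{unif}
For every Borel law on $\R^d$ and every $0<\eps\le1/3$, both $N_{\rm unif}(\eps)$ and $N_J(\eps)$ lie between $\kappa(\eps)/4$ and $Cd^2\log^2(1/\eps)\,\kappa(\eps)$. In particular
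\[
N(\eps)\le N_{\rm unif}(\eps)\le Cd^2\log^2(1/\eps)\,N(\eps).
\]
\end{theorem}

\begin{theorem}\label{unifpower}
For every Borel law on $\R^d$ and every $\alpha>0$, the uniform design satisfies
\[
2^{-1-\alpha}M_\alpha\ \le\ \sup_{n\ge0}\ \sup_{A\in\LL}\ (n+1)^\alpha\big(\E[\Delta_n^2]\big)^{1/2}\ \le\ C_\alpha M_\alpha ,
\]
where $C_\alpha$ does not depend on $d$. Consequently $\Var[\tilde p_{2n}]\le C_\alpha M_\alpha^2n^{-1-2\alpha}$.
\end{theorem}

By Theorems \ref{power} and \ref{unifpower}, the following worst-case statements are equivalent on $\R^d$:
\begin{itemize}
\item some method has error $O(n^{-1/2-\alpha})$;
\item the estimator $\tilde p_{2n}$ has error $O(n^{-1/2-\alpha})$;
\item the bounds of the uniform design have root mean square width $O(n^{-\alpha})$.
\end{itemize}

The geometric input is the next proposition. Call a Borel set $R$ \emph{$a$-sparse} if $P(R\cap\dn x)\le a$ and $P(R\cap\up x)\le a$ for all $x\in R$. These are the sets on which uniform sampling makes slow progress. Let $F(a)$ be the supremum of their probabilities.

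\begin{proposition}\label{sparse}
One has $F(a)\le Cd\log(3/a)\,\psi(a)$ for $0<a\le1$, and $F(a)\le8\Psi(a)$ for all $a>0$.
\end{proposition}

For finite orders, results of this kind go back to \citet{FOX06}. The closest one is \citet[Lemma 7]{FP24}, which also uses private parts of lower sets and loses the logarithm of the number of elements. Here the space may be infinite, and the loss is $d\log(3/a)$.

\section{Examples}

\subsection{One input}
Let $P$ be uniform on $[0,1]$. Then $\kappa(\eps)=1$. For a fixed seed, $n$ calls allow at most $2^n$ outputs. A uniform prior on $p$ therefore gives $e_n^2\ge4^{-n}/12$. So the term $\log(1/\eps)$ in Theorem \ref{main} is needed.

\subsection{Independent inputs and unbounded copula densities}
Let $\mu$ be a product law on $\R^d$, $d\ge2$. Mutually incomparable sets have disjoint projections along each axis. Apply the inequality of \citet{LW49}, which holds for product measures \citep{FIN92}, to compact subsets of the members of a free family. Hölder's inequality then gives
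\begin{equation}\label{lw}
\sum_i\mu(B_i)^{1-1/d}\le1 .
\end{equation}
Thus $M_{1/(d-1)}=1$ when $P=\mu$. For Lebesgue measure on $[0,1]^d$, the open cubes of a grid whose indices have a given sum are mutually incomparable. Hence $\beta(m)\asymp m^{-d/(d-1)}$, and $e_n$ has the expected order $n^{-1/2-1/(d-1)}$.

Now let $P$ have a density $f\in L^s(\mu)$ with $1<s<\infty$. By \eqref{lw}, one of any $m$ free sets satisfies both $\mu(B)^{1-1/d}\le2/m$ and $\int_Bf^s\,d\mu\le2\|f\|_s^s/m$. Hölder's inequality gives $M_\alpha\le4\|f\|_s$ for $\alpha=(1-1/s)/(d-1)$. The standard deviation of $\tilde p_{2n}$ is therefore at most $C_\alpha\|f\|_s\,n^{-1/2-\alpha}$. No transform to independent inputs is required.

\subsection{Partial monotonicity}
Let $g(x,y)$ be increasing in $x\in[0,1]^d$, $d\ge2$, and unconstrained in $y$. Disjoint events that depend only on $y$ form a free family. If the law of $y$ has no atoms, then $e_n\ge1/(4\sqrt n)$, and the MC rate cannot be improved.

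Suppose instead that $x$ is uniform and that $y$ is independent of $x$ and discrete, with probabilities $w_j\asymp j^{-1-\alpha}$ and $0<\alpha<1/(d-1)$. Take $m$ free sets of probability at least $b$. Applying \eqref{lw} for each value of $y$ gives
\[
mb\le\sum_j\min\{w_j,\ w_j^{1-1/d}b^{1/d}\}=O(b^{\alpha/(1+\alpha)}).
\]
The events $\{y=j\}$ show that this is sharp. So $\beta(m)\asymp m^{-1-\alpha}$ and $e_n\asymp n^{-1/2-\alpha}$.

\subsection{Real-valued outputs}
Consider $\int f\,dP$, where $f$ ranges over a class of measurable $[0,1]$-valued functions that contains $0$ and $1$ and is closed under minimum and maximum. The increasing functions on any ordered space are an example. The sets $\{(x,t):t<f(x)\}\subset\U\times[0,1)$ satisfy Assumption 1, and we give $t$ the uniform law. Evaluating $f(x)$ reveals the whole fibre above $x$. That fibre meets at most one set of a free family, so the proof of Lemma \ref{lower} still applies. Theorems \ref{main} and \ref{power} therefore hold for this problem too.

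\subsection{High dimension}
The next proposition shows that Theorem \ref{unif} has no dimension-free version, unlike Theorem \ref{main}. It uses an order built from expanding graphs, an idea taken from \citet{FOX06}.

\begin{proposition}\label{separation}
For every $0<\eps\le1/3$ there are a dimension $d$ and a finitely supported law on $\R^d$ such that
\[
N(\eps)\le\log_2(1/\eps)+3,\qquad \min\{N_{\rm unif}(\eps),N_J(\eps)\}\ge\frac1{5\eps^2}.
\]
\end{proposition}

\section{Discussion}

In the worst case over codes, the benefit of monotonicity is fixed, up to logarithms, by the way the input law spreads over mutually incomparable regions. In fixed dimension, uniform sampling of the non-dominated set obtains almost all of this benefit. Three points remain open.

\paragraph*{\it Very small probabilities.}
The error here is absolute, and the supremum is over all failure sets. Since $P$ is arbitrary, the theorems apply after any initialization that leaves a non-dominated set $\U_0$. One uses the law $P(\cdot\mid\U_0)$, and a relative accuracy $\theta$ corresponds to $\eps=\theta p/P(\U_0)$. We have not determined the cost of first bringing $P(\U_0)$ down to the order of $p$. Nor do the results exclude larger gains on particular codes.

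\paragraph*{\it The remaining factors.}
We do not know whether the term $\log^2(2\kappa)$ in Theorem \ref{main} can be lowered. We also do not know the best dependence on $d$ in Theorem \ref{unif}.

\paragraph*{\it Computation.}
The exploration of Section 3 is explicit for a given prior, and Propositions \ref{contract} and \ref{drift} bound its speed. The method that works for all codes at once comes from a compactness argument. An efficient construction of it would be useful in high dimension.

\begin{thebibliography}{99}

\bibitem[Bakhvalov(1959)]{BAK59}
Bakhvalov, N.S. (1959) On the approximate calculation of multiple integrals (in Russian). \emph{Vestnik Moskov. Univ. Ser. Mat. Mekh. Astron. Fiz. Khim.} \textbf{4}, 3--18.

\bibitem[Bect et al.(2012)]{BEC12}
Bect, J., Ginsbourger, D., Li, L., Picheny, V. \& Vazquez, E. (2012) Sequential design of computer experiments for the estimation of a probability of failure. \emph{Statistics and Computing} \textbf{22}, 773--793.

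\bibitem[Bernard et al.(2022)]{BER22}
Bernard, L., Cohen, A., Guyader, A. \& Malrieu, F. (2022) Recursive estimation of a failure probability for a Lipschitz function. \emph{SMAI Journal of Computational Mathematics} \textbf{8}, 75--97.

\bibitem[Bousquet(2012)]{BOU12}
Bousquet, N. (2012) Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. \emph{Annales de la Faculté des Sciences de Toulouse} \textbf{21}, 557--591. arXiv:1012.1042.

\bibitem[Bousquet(2024)]{BOU24}
Bousquet, N. (2024) Computing conservative probabilities of rare events with surrogates. arXiv:2403.17505.

\bibitem[Dereich et al.(2006)]{DER06}
Dereich, S., Müller-Gronbach, T. \& Ritter, K. (2006) Infinite-dimensional quadrature and quantization. arXiv:math/0601240.

\bibitem[Finner(1992)]{FIN92}
Finner, H. (1992) A generalization of Hölder's inequality and some probability inequalities. \emph{Annals of Probability} \textbf{20}, 1893--1901.

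\bibitem[Fox(2006)]{FOX06}
Fox, J. (2006) A bipartite analogue of Dilworth's theorem. \emph{Order} \textbf{23}, 197--209.

\bibitem[Fox \& Pham(2024)]{FP24}
Fox, J. \& Pham, H.T. (2024) A multipartite analogue of Dilworth's theorem. arXiv:2401.00827.

\bibitem[Gaillard et al.(2023)]{GAI23}
Gaillard, P., Gerchinovitz, S. \& de Montbrun, É. (2023) Adaptive approximation of monotone functions. arXiv:2309.07530.

\bibitem[Linial \& Saks(1985)]{LS85}
Linial, N. \& Saks, M. (1985) Every poset has a central element. \emph{Journal of Combinatorial Theory, Series A} \textbf{40}, 195--210.

\bibitem[Loomis \& Whitney(1949)]{LW49}
Loomis, L.H. \& Whitney, H. (1949) An inequality related to the isoperimetric inequality. \emph{Bulletin of the American Mathematical Society} \textbf{55}, 961--962.

\bibitem[Novak(1988)]{NOV88}
Novak, E. (1988) \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349, Springer.

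\bibitem[Novak(1992)]{NOV92}
Novak, E. (1992) Quadrature formulas for monotone functions. \emph{Proceedings of the American Mathematical Society} \textbf{115}, 59--68.

\bibitem[Papageorgiou(1993)]{PAP93}
Papageorgiou, A. (1993) Integration of monotone functions of several variables. \emph{Journal of Complexity} \textbf{9}, 252--268.

\bibitem[Talagrand(1996)]{TAL96}
Talagrand, M. (1996) How much are increasing sets positively correlated? \emph{Combinatorica} \textbf{16}, 243--258.

\bibitem[Tao(2025)]{TAO25}
Tao, Y. (2025) Monotone classification with relative approximations. arXiv:2506.10775. Preliminary versions in PODS 2018 and 2021.

\bibitem[von Stengel(1996)]{STE96}
von Stengel, B. (1996) Efficient computation of behavior strategies. \emph{Games and Economic Behavior} \textbf{14}, 220--246.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma \ref{basic}]
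(a) Take $A_0=\bigcup_{i<j}(H_i\cap H_j)$. It is disjoint from the private parts, and its union with the $i$th one is $A_0\cup H_i\in\LL$.

(b) Given a free family with base $A_0$, use the complement of $A_0\cup\bigcup_jB_j$ as the new base. Its union with $B_i$ is the complement of $A_0\cup\bigcup_{j\ne i}B_j$. The converse follows by symmetry.

(c) This is immediate from the definition, the last claim by using the family $\{\U\}$.

(d) The bounds on $a$ follow from $2\le m\le2/(9\eps^2)$. Suppose that a free family has $\sum_i\min\{P(B_i),a\}>2ma$. Form groups of sets one after another, closing a group as soon as its truncated sum reaches $a$. Each closed group uses less than $2a$ of the total, so $m$ groups are formed. Their unions are $m$ free sets of probability at least $a$. This contradicts the definition of $\kappa(\eps)$.

(e) The $i$th most probable set of a free family has probability at most $M_\alpha i^{-1-\alpha}$. Hence
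\[
\psi(a)\le\int_0^\infty\min\{a,M_\alpha t^{-1-\alpha}\}\,dt=(1+1/\alpha)\,M_\alpha^{1/(1+\alpha)}a^{\alpha/(1+\alpha)}.
\]
It remains to sum a geometric series.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lower}]
Take $m$ free sets of probability at least $b$. Form $A$ by adding each of them to the base independently with probability $1/2$, and fix the seed of the method. Each call reveals at most one of the $m$ choices. Given the signatures, at least $m-n$ choices are still independent and fair. The conditional variance of $P(A)$ is therefore at least $(m-n)b^2/4$. Average over the signatures and the seed, and let $b$ tend to $\beta(m)$.
\end{proof}

Three auxiliary lemmas are needed for the upper bounds. In the first, for $x,z$ in $\{\sigma>0\}$, we write
\[
q_1(x|z)=\Pr(x\in Z\mid z\in Z),\qquad q_0(x|z)=\Pr(x\in Z\mid z\notin Z),
\]
and $c(x,z)$ denotes the covariance of $\1_Z(x)$ and $\1_Z(z)$.

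\begin{lemma}\label{onecall}
If $W>0$, then, with integrals over $\{\sigma>0\}^2$,
\begin{align}
\E[W']&\le W-\frac1{2W}\iint\big(q_1(x|z)-q_0(x|z)\big)^2\sigma(x)\sigma(z)\,dP(x)\,dP(z),\label{first}\\
\E[W'^2]&\le W^2-D,\qquad D:=\iint\frac{c(x,z)^2}{\sigma(x)\sigma(z)}\,dP(x)\,dP(z).\label{second}
\end{align}
\end{lemma}

\begin{proof}
Fix the called point $x$, and let $\sigma'$ be the updated function $\sigma$. It vanishes wherever $\sigma$ does. Summing over the two possible signatures gives
\[
\E[\sigma'(z)]=\sigma(z)\Big(\sqrt{q_1q_0}+\sqrt{(1-q_1)(1-q_0)}\Big).
\]
Write $q_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$. The bracket equals $\cos(\theta_1-\theta_0)$, and $|q_1-q_0|\le|\sin(\theta_1-\theta_0)|$. So the bracket is at most $1-(q_1-q_0)^2/2$. Integrating in $z$, and then in $x$ against $\sigma/W$, gives \eqref{first}.

By the law of total variance, $\E[\sigma'(z)^2]=\sigma(z)^2-c(x,z)^2/\sigma(x)^2$. By the Cauchy--Schwarz inequality, $W'^2\le W\int\sigma'^2/\sigma\,dP$. The same two integrations give \eqref{second}.
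\end{proof}

\begin{lemma}\label{cover}
Let $R$ be measurable, and let $(H_z)_{z\in R}$ be sets of $\LL$ such that $\{(x,z):x\in H_z\}$ is measurable. Suppose that $P(H_z\cap R)\le a$ for all $z\in R$, and put $v(x)=P\{z\in R:x\in H_z\}$. Then
\[
P\{x\in R:\ a/2<v(x)\le a\}\le4\psi(a).
\]
\end{lemma}

\begin{proof}
Draw points $z_i$ from a Poisson process on $R$ with intensity $P/a$, and let $B_i$ be the private parts of the sets $H_{z_i}$. Since $P(B_i\cap R)\le a$, Lemma \ref{basic}(a) gives $\sum_iP(B_i\cap R)\le\psi(a)$. A point $x$ lies in exactly one $H_{z_i}$ with probability $te^{-t}$, where $t=v(x)/a$. This exceeds $1/4$ when $1/2<t\le1$. Taking expectations proves the claim.
\end{proof}

\begin{lemma}\label{rec}
Let $(Y_j)$ be a bounded nonnegative process, and let $0<M<\infty$. Suppose that, given the past, the mean of $Y_{j+1}$ is at most $Y_j-c_\alpha M^{-1/\alpha}Y_j^{1+1/(2\alpha)}$. Then $\E[Y_n]\le C_\alpha M^2n^{-2\alpha}$ for $n\ge1$.
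\end{lemma}

\begin{proof}
Put $y_j=\E[Y_j]$, $\theta=1/(2\alpha)$ and $b=c_\alpha M^{-1/\alpha}$. Jensen's inequality gives $y_{j+1}\le y_j(1-by_j^\theta)$. As long as $y_{j+1}>0$, the inequality $(1-t)^{-\theta}\ge1+\theta t$ yields $y_{j+1}^{-\theta}\ge y_j^{-\theta}+\theta b$. Hence $y_n\le(\theta bn)^{-2\alpha}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{contract}]
Replacing $Z$ by its complement changes neither $\sigma$ nor the exploration. By Lemma \ref{basic}(b) we may therefore assume that
\[
G=\{0<q\le1/2\}\quad\text{satisfies}\quad W_G:=\int_G\sigma\,dP\ge W/2 .
\]
Let $\nu$ be the law with density $\sigma\1_G/W_G$. Let $H\in\LL$ be the intersection of $r$ independent copies of $Z$, so that $\Pr(x\in H)=q(x)^r$. Split $G$ into the bands
\[
R_\ell=\{x\in G:\ 2^{-\ell-1}<q(x)^r\le2^{-\ell}\},\qquad\ell\ge1 .
\]
On $R_\ell$ one has $w_\ell/2\le\sigma\le w_\ell$, where $w_\ell=2^{-\ell/(2r)}$. Moreover $\sum_{\ell\ge1}w_\ell\le2r/\log2\le3r$.

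Define a random pair $(z,H)$ by drawing $z$ from $\nu$, and then $H$ from its law conditioned on $z\in H$. Call the pair \emph{small} if $P(H\cap R_{\ell})\le a$ for the band $R_\ell$ that contains $z$, and \emph{large} otherwise.

\medskip\noindent{\bf 1. Most pairs are large.}
Fix $\ell$. Take $s=2^{\ell-1}$ independent unconditioned copies $H_1,\dots,H_s$ of $H$, with private parts $B_i$. By Lemma \ref{basic}(a),
\[
\sum_iP(B_i\cap R_\ell)\,\1\{P(H_i\cap R_\ell)\le a\}\le\psi(a).
\]
The expectation of the left side is
\[
\int_{R_\ell}s\,q(x)^r\big(1-q(x)^r\big)^{s-1}\Pr\big(P(H\cap R_\ell)\le a\ \big|\ x\in H\big)\,dP(x).
\]
On $R_\ell$ one has $1/4<sq^r\le1/2$, so the factor in front of the conditional probability is at least $1/8$. The integral of that conditional probability over $R_\ell$ is thus at most $8\psi(a)$. Weighting by $\sigma/W_G$ and summing over $\ell$ gives
\[
\Pr(\text{the pair is small})\le\frac{8\psi(a)}{W_G}\sum_\ell w_\ell\le\frac{48\,rka}{W}\le\frac14 .
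\]

\medskip\noindent{\bf 2. Independent pairs must overlap.}
Now take $16k$ independent pairs $(z_i,H_i)$. Let $\ell_i$ be the index of the band of $z_i$, and let $B_i$ be the private parts of these new sets $H_i$. Condition on all the $H_i$ and all the $\ell_i$. Then $z_i$ has a density proportional to $\sigma/q^r$ on $H_i\cap R_{\ell_i}$. This function varies by a factor at most $4$ on a band, so the density is at most $4/P(H_i\cap R_{\ell_i})$. If the $i$th pair is large, the conditional probability that $z_i\in B_i$ is therefore at most
\[
\min\{1,\,4P(B_i)/a\}\le\frac4a\min\{P(B_i),a\}.
\]
These bounds add up to at most $4\psi(a)/a\le4k$. By symmetry between the pairs,
\[
\Pr(z_1\in B_1\text{ and the first pair is large})\le\frac14 .
\]
With Step 1 this gives $\Pr(z_1\notin B_1)\ge1/2$. Since $z_1\in H_1$, that event requires $z_1\in H_j$ for some $j\ne1$. A union bound gives
\[
\iint q_1(x|z)^r\,d\nu(x)\,d\nu(z)=\Pr(z_1\in H_2)\ge\frac1{32k}.
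\]

\medskip\noindent{\bf 3. A call is informative.}
The choice of $r$ ensures that $(3/4)^r\le1/(64k)$. So the pairs $(x,z)$ with $q_1(x|z)\ge3/4$ have $\nu\otimes\nu$-measure at least $1/(64k)$. For such a pair $q_0(x|z)\le1/2$, because $q(x)\le1/2$ is a convex combination of $q_1(x|z)$ and $q_0(x|z)$. Inequality \eqref{first} now gives
\[
\E[W']\le W-\frac1{2W}\cdot\frac1{16}\cdot\frac{W_G^2}{64k}\le W-\frac W{2^{13}k}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{drift}]
By \eqref{second} it suffices to bound $D$ from below. Fix $0<s\le1/3$ and put
\[
S=\{s<q\le3s/2\},\qquad H_z=\{x:\ \Pr(x\in Z,\ z\in Z)>s\}.
\]
The function defining $H_z$ is a nonnegative combination of indicators of finitely many sets of $\LL$. So $H_z$ is a finite union of finite intersections of these sets, and $H_z\in\LL$. The relation $x\in H_z$ is symmetric. The values of $Z$ cut $\U$ into finitely many cells, and for $z\in S$ the set $H_z$ contains the cell of $z$.

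Given $a>0$, define
\[
R_0=\{x\in S:P(H_x\cap S)\le a\},\qquad R_{i+1}=\{x\in R_i:P(H_x\cap R_i)\le2^{-i-1}a\}.
\]
Lemma \ref{cover} and the symmetry give $P(R_i\setminus R_{i+1})\le4\psi(2^{-i}a)$. Each $R_i$ is a union of cells of probability at most $2^{-i}a$, so $P(R_i)=0$ for large $i$. Thus $P(R_0)\le4\Psi(a)$, and
\[
(P\otimes P)\{(x,z)\in S^2:x\in H_z\}\ge a\big(P(S)-4\Psi(a)\big).
\]
If $P(S)>0$, take $a=c_\alpha M_\alpha^{-1/\alpha}P(S)^{1+1/\alpha}$ with $c_\alpha$ small. By Lemma \ref{basic}(e), the right side is then at least $aP(S)/2$.

For each pair counted above, $c(x,z)>s-\frac{3s}2\cdot\frac12=\frac s4$ and $\sigma(x)\sigma(z)\le3s/2$. The integrand of $D$ is at least $s/24$ on these pairs. Therefore
\[
D\ge c_\alpha\,s\,M_\alpha^{-1/\alpha}P(S)^{2+1/\alpha}.
\]
Put $\tau=\alpha/(1+2\alpha)<1/2$. Since $\sigma\le\sqrt{3s/2}$ on $S$, we obtain
\[
\int_S\sigma\,dP\le C_\alpha\,s^{1/2-\tau}\big(M_\alpha^{1/\alpha}D\big)^\tau .
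\]
Sum this over $s=\frac12(2/3)^j$, $j\ge1$, which covers $\{0<q\le1/2\}$. Treat $\{1/2<q<1\}$ in the same way after taking complements, which leaves $D$ unchanged. The result is $W\le C_\alpha(M_\alpha^{1/\alpha}D)^\tau$, that is, $D\ge c_\alpha M_\alpha^{-1/\alpha}W^{2+1/\alpha}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{transfer}]
{\bf 1. A method for each prior.}
Fix a finitely supported prior and run $n$ steps of the exploration. Replace idle steps by draws from $P$ whose signatures are ignored. The other calls are made where $\sigma>0$, so both signatures have positive posterior probability. The procedure is thus well defined for every measurable $A$.

Let $q,\sigma,W$ be the final values. Draw $y_1,\dots,y_{n'}$ independently with density $h=(\sigma+u)/(W+u)$, and put
\[
\hat p=\int q\,dP+\frac1{n'}\sum_{i=1}^{n'}\frac{\1_A(y_i)-q(y_i)}{h(y_i)} .
\]
This estimate is unbiased for every measurable $A$. When $A=Z$, conditioning on the exploration gives
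\[
\E[(\hat p-P(Z))^2]\le\frac1{n'}\,\E\int\frac{\sigma^2}h\,dP\le\frac{\E[W(W+u)]}{n'}\le\frac{(2+\sqrt2)u^2}{n'} .
\]
All the sampling densities are at most $\Lambda=1+1/(2u)$, and $|\hat p|\le1+\Lambda$. Round $\hat p$ at random to a neighbouring point of a finite grid $\Gamma$, without changing its mean. If the grid is fine enough, depending only on $u$ and $n'$, the prior risk stays below $\rho:=4u^2/n'$.

\medskip\noindent{\bf 2. A compact convex set of methods.}
We use the sequence form of game theory \citep{STE96}. Let $m=n+n'$. Consider methods that draw $x_j$ with a density $h_j\le\Lambda$ given the past, and then draw the output $t\in\Gamma$ with probabilities $h_{m+1}$. Put $f_0=1$ and $f_j=h_1\cdots h_j$.

For $j\le m$, $f_j$ is a function of $(x_1,\dots,x_j)$ indexed by $(\xi_1,\dots,\xi_{j-1})$. The last function $f_{m+1}$ depends on $(x_1,\dots,x_m)$ and is indexed by $(\xi_1,\dots,\xi_m,t)$. Almost everywhere, for $j\le m$,
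\[
0\le f_j\le\Lambda f_{j-1},\qquad\int f_j\,dP(x_j)=f_{j-1},\qquad f_{m+1}\ge0,\qquad\sum_{t\in\Gamma}f_{m+1}=f_m .
\]
These constraints define a bounded closed convex subset of a finite product of spaces $L^2(P^{\otimes j})$. That subset is weakly compact.

Conversely, each of its elements comes from a method. Take $h_j=f_j/f_{j-1}$ at the histories where this is an admissible density, and a fixed admissible density at the others. Then $h_1\cdots h_j=f_j$ almost everywhere, by induction. The draws can be carried out by rejection from $P$.

For any measurable $A$ and any function $\varphi$ on $\Gamma$,
\[
\E[\varphi(\hat p)]=\sum_{\xi\in\{0,1\}^m}\ \sum_{t\in\Gamma}\varphi(t)\int f_{m+1}\prod_{j=1}^m\1\{\1_A(x_j)=\xi_j\}\,dP^{\otimes m}.
\]
This expression is linear and weakly continuous. So the methods that are unbiased for every measurable $A$ form a weakly compact convex set $\mathcal K$. The risk at each $A$ is a continuous linear function on $\mathcal K$.

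\medskip\noindent{\bf 3. Minimax.}
Take $A_1,\dots,A_s\in\LL$. The vectors of risks at these sets, over all methods in $\mathcal K$, form a compact convex subset of $\R^s$. Suppose that it misses $(-\infty,\rho]^s$. A separating hyperplane then gives a prior on $A_1,\dots,A_s$ under which every method of $\mathcal K$ has risk greater than $\rho$. This contradicts Step 1.

The closed subsets $\{\text{risk at }A\le\rho\}$ of $\mathcal K$, for $A\in\LL$, thus have the finite intersection property. By compactness they have a common point.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
If $n\le\kappa/2$, Lemma \ref{lower} with $m=\kappa$ gives $e_n^2\ge9\eps^2/8$. This proves the lower bound.

For the upper bound, take $m=\kappa+1$, $a=3\eps/\sqrt m$ and $k=2m$. Then $\psi(a)\le ka$ by Lemma \ref{basic}(d). Let $r$ be as in Proposition \ref{contract}, and use the threshold
\[
u=192\,rka=1152\,r\eps\sqrt m\ \ge\ \eps .
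\]
Fix any finitely supported prior and put $Y_j=W_j\1\{W_j>u\}$. The exploration is frozen once $W_j\le u$, so Proposition \ref{contract} gives $\E[Y_{j+1}]\le(1-2^{-13}/k)\,\E[Y_j]$. With $n=\lceil2^{14}k\log(1/\eps)\rceil$,
\[
\E[W_n^2]\le u^2+\E[Y_n]\le u^2+\eps^2\le2u^2 .
\]
Apply Proposition \ref{transfer} with $n'=\lceil4u^2/\eps^2\rceil\le C\kappa\log^2(2\kappa)$. Finally, $\log(2\kappa)\le2\log(1/\eps)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{power}]
Lemma \ref{lower} with $n=\lfloor m/2\rfloor$ gives $(n+1)^{1/2+\alpha}e_n\ge2^{-2-\alpha}m^{1+\alpha}\beta(m)$.

Conversely, suppose that $M_\alpha<\infty$. For any finitely supported prior and any threshold $u$, Proposition \ref{drift} shows that Lemma \ref{rec} applies to $Y_j=W_j^2\1\{W_j>u\}$. Hence
\[
\E[W_n^2]\le u^2+C_\alpha M_\alpha^2n^{-2\alpha}.
\]
Choose $u^2$ equal to the second term. Proposition \ref{transfer} with $n'=n$ gives $e_{2n}\le C_\alpha M_\alpha n^{-1/2-\alpha}$. The remaining indices are covered because $(e_n)$ is nonincreasing and $e_0\le1/2\le M_\alpha$.
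\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{sparse}]
{\bf 1. Halving the scale.}
Let $R$ be $a$-sparse. Lemma \ref{cover} with $H_z=\dn z$ shows that the points $x\in R$ with $P(R\cap\up x)>a/2$ have probability at most $4\psi(a)$. By Lemma \ref{basic}(b), the same holds with the two arrows exchanged. The remaining points form an $(a/2)$-sparse set. Hence
\begin{equation}\label{half}
F(a)\le8\psi(a)+F(a/2).
\end{equation}

\medskip\noindent{\bf 2. Very sparse sets.}
We claim that, for $0<b\le1$,
\begin{equation}\label{base}
F(\tau)\le(d+1)\psi(b),\qquad\text{where }\tau=b(b/3)^d .
\end{equation}
Cut each axis at the marginal quantiles of orders $b,2b,\ldots$ less than $1$, keeping each cut point as a singleton. This gives at most $3/b$ intervals, and each is a singleton or has marginal probability at most $b$. The intervals of an axis are naturally ordered. Write $I\ll I'$ if every point of $I$ is at most every point of $I'$. This means that $I<I'$, or that $I=I'$ is a singleton.

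Products of these intervals form at most $(3/b)^d$ cells. Let $R$ be $\tau$-sparse, and call a cell \emph{heavy} if its intersection with $R$ has probability greater than $\tau$. The other cells carry at most $b\le\psi(b)$ of the probability of $R$.

For $0\le j\le d$, let $K_j$ be the union of the cells $\prod_iI_i$ for which some heavy cell $\prod_iI_i'$ satisfies
\[
I_i\le I_i'\ \text{ for all }i,\qquad I_i\ll I_i'\ \text{ for }i\le j .
\]
These are lower sets, and $K_0\supset K_1\supset\dots\supset K_d$. Every heavy cell lies in $K_0$. None lies in $K_d$, for otherwise a point of $R$ would lie below a whole heavy cell, which sparsity forbids.

For $1\le j\le d$ and an interval $I$ of the $j$th axis, let $B_I$ be the part of $K_{j-1}\setminus K_j$ whose $j$th coordinate lies in $I$. If $I$ is a singleton, then $B_I$ is empty, since $I\le I'$ implies $I\ll I'$. Otherwise $P(B_I)\le b$.

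Consider a cell below a cell of $B_I$. It lies in $K_{j-1}$. If its $j$th interval is $I$, it lies in $K_j\cup B_I$. If its $j$th interval is smaller, it lies in $K_j$. So $K_j\cup B_I$ is a lower set, and the sets $B_I$ form a free family with base $K_j$. Therefore $P(K_{j-1}\setminus K_j)\le\psi(b)$. Summing over $j$ proves \eqref{base}.

\medskip\noindent{\bf 3. Conclusion.}
For the first bound, apply \eqref{half} $\lceil d\log_2(3/a)\rceil$ times, and then \eqref{base} with $b=a$. For the second, we may assume that $\Psi(a)<\infty$. Then $\psi(b)\to0$ as $b\to0$, so $F(t)\to0$ as $t\to0$ by \eqref{base}. Iterating \eqref{half} indefinitely gives $F(a)\le8\Psi(a)$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{unif} and \ref{unifpower}]
{\bf 1. Progress of one call.}
For a Borel set $R$, put $Q(R)=(P\otimes P)\{(x,y)\in R^2:x\preceq y\}$. The points of $R$ at which both $P(R\cap\dn x)$ and $P(R\cap\up x)$ are at most $t$ form a $t$-sparse set. Hence, for every $t>0$,
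\[
2Q(R)=\int_R\big(P(R\cap\dn x)+P(R\cap\up x)\big)\,dP(x)\ge t\big(P(R)-F(t)\big).
\]
A call at $x\in\U_j\cap A$ removes $\U_j\cap A\cap\dn x$ from the non-dominated set. A call at $x\in\U_j\setminus A$ removes $(\U_j\setminus A)\cap\up x$. So
\[
\Delta_j\,\E[\Delta_j-\Delta_{j+1}\mid\FF_j]=Q(\U_j\cap A)+Q(\U_j\setminus A).
\]
Since $\Delta_{j+1}^2\le\Delta_j\Delta_{j+1}$, we obtain
\begin{equation}\label{step}
\E[\Delta_{j+1}^2\mid\FF_j]\le\Delta_j^2-\frac t2\big(\Delta_j-2F(t)\big)\qquad\text{for all }t>0 .
\end{equation}

\medskip\noindent{\bf 2. Upper bounds of Theorem \ref{unif}.}
Take $m=\kappa(\eps)+1$, $a=3\eps/\sqrt m$ and $k=2m$. By Lemma \ref{basic}(c),(d) and Proposition \ref{sparse},
\[
F(t)\le\lambda kt\quad\text{for all }t\ge a,\qquad\text{where }\lambda=Cd\log(1/\eps),\ C\ge1 .
\]
For $t>1$ this holds simply because $F\le1$. Put $u=4\lambda ka=24\lambda\eps\sqrt m$. When $\Delta_j>u$, use \eqref{step} with $t=\Delta_j/(4\lambda k)$ to get
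\[
\E[\Delta_{j+1}^2\mid\FF_j]\le\Big(1-\frac1{16\lambda k}\Big)\Delta_j^2 .
\]
As $(\Delta_j)$ is nonincreasing, it follows that $\E[\Delta_n^2]\le u^2+\exp(-n/(16\lambda k))$. For $n=\lceil300\lambda^2m\rceil$, the right side is at most $576\lambda^2m\eps^2+\eps^2\le4n\eps^2$. By \eqref{vw}, both $N_{\rm unif}(\eps)$ and $N_J(\eps)$ are at most $2n$.

\medskip\noindent{\bf 3. Upper bounds of Theorem \ref{unifpower}.}
Suppose that $M_\alpha<\infty$ and $\Delta_j>0$. Take $t=c_\alpha M_\alpha^{-1/\alpha}\Delta_j^{1+1/\alpha}$ with $c_\alpha$ small. Proposition \ref{sparse} and Lemma \ref{basic}(e) give $F(t)\le\Delta_j/4$. By \eqref{step}, Lemma \ref{rec} applies to $Y_j=\Delta_j^2$. This bounds the width for $n\ge1$, and $\Delta_0=1\le M_\alpha$. The variance bound follows from \eqref{vw}.

\medskip\noindent{\bf 4. Lower bounds.}
Take $m$ free sets of probability at least $b$. Let $A$ be the union of the base and $\lfloor m/2\rfloor$ of them. A set of the family that has received no call is still non-dominated, because switching it gives a lower set consistent with all the signatures. Hence $\Delta_n\ge(m-n)b$. With $n=\lfloor m/2\rfloor$, this is the lower bound of Theorem \ref{unifpower}.

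Now let $m=\kappa(\eps)$, $b=3\eps/\sqrt m$ and $1\le n\le m/4$. Before each of the first $n$ calls, at least $m/4$ sets of the family inside $A$, and at least $m/4$ outside $A$, have received no call. So $v_j\ge(mb/4)^2$ for $j\le n$, and
\[
J_n^{-1}\ge\frac{m^2b^2}{16n}\ge\frac{9\eps^2}4 .
\]
Thus $N_J(\eps)>\kappa(\eps)/4$. Finally, $N_{\rm unif}(\eps)\ge N(\eps)>\kappa(\eps)/2$ by Theorem \ref{main}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{separation}]
Let $t=\lceil\log_2(3/\eps)\rceil$ and $\ell=2^t-1\ge2/\eps$. Choose $\eta\in(0,1/2)$ so small that $(1/\ell+\eta)^2+t\eta\le\eps^2$.

Take layers $V_1,\dots,V_\ell$ of $s$ points each, with the uniform law on their union. Join each pair of consecutive layers by a bipartite graph of degree at most $\delta$ in which any two sets of at least $\eta s$ points, one on each side, are joined by an edge. Such a graph exists with $\delta$ depending only on $\eta$. Indeed, a union of $\delta$ independent random perfect matchings fails with probability at most $4^s(1-\eta)^{\eta s\delta}$.

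Order the points by following edges upwards. The map $x\mapsto(\1\{y\preceq x\})_y$ embeds this order in $\R^d$ with $d=\ell s$. The traces of the lower sets of $\R^d$ are exactly the lower sets of the order.

Let $A$ be a lower set, and let $\theta_i$ be the proportion of $V_i$ that it contains. If $\theta_{i+1}\ge\eta$, then $\theta_i>1-\eta$, because no edge joins $A\cap V_{i+1}$ to $V_i\setminus A$. Let $j$ be the largest index with $\theta_j\ge\eta$, or $0$ if there is none. Then $\theta_i>1-\eta$ for $i<j$, and $\theta_i<\eta$ for $i>j$.

Search for $j$ by bisection, testing a layer by one call at a uniformly chosen point. This uses $t$ calls. Except with probability at most $t\eta$, all the tests of layers other than $V_j$ give their majority answer, and the search returns $j-1$ or $j$. Dividing the result by $\ell$ then estimates $p$ within $1/\ell+\eta$. Hence $N(\eps)\le t\le\log_2(1/\eps)+3$.

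For the uniform design, let $A$ consist of the lowest $(\ell+1)/2$ layers, so that $p(1-p)\ge2/9$. Each point is comparable to at most $\ell\delta^\ell$ points. For fixed $n$, as $s\to\infty$, we thus have $p_n^-\to0$ and $p_n^+\to1$, uniformly over the called points. Both $J_n^{-1}$ and $\Var[\tilde p_{2n}]$ then tend to $p(1-p)/n$. For $s$ large enough, they exceed $\eps^2$ for all $n\le1/(5\eps^2)$.
\end{proof}

\end{document}
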